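\documentclass{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsfonts}

\def\pr{{\rm Pr}}
\def\E{{\mathbb E}}
\def\B{{\mathcal B}}
\def\Rl{{\mathcal R}}
\def\yh{{\widehat{y}}}
\def\err{{\rm err}}
\def\unk{{\rm unk}}
\def\xib{{\overline{\xi}}}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}

\newenvironment{proof}{\noindent {\sc Proof:}}{$\Box$ \medskip}

\title{Optimal active learning with overlapping regions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a nonparametric active learner whose label complexity is within an absolute constant of the minimax optimum, for every data set and every collection of regions. The task is to label all regions whose labels are uniformly biased to one side, with nothing assumed about the rest of the data. If points may be reported as unknown, their number is also within a constant of optimal. The running time is polynomial in the numbers of points, regions and queries, although the regions can generate exponentially many labelings. The constant factor holds when labels are noisy and the failure probability is inverse in the number of regions; otherwise the factor is logarithmic. The guarantee extends to arbitrary convex local conditions, to a locally minimax benchmark and, with some slack, to the setting in which no point may be queried twice.
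\end{abstract}

\section{Introduction}

A learner is given a set $X$ of $n \geq 2$ unlabeled points and a budget of $m$ queries. A query at $x$ returns a label in $\{-1,+1\}$ with mean $\eta(x)$, independently of earlier answers, where $\eta \in [-1,1]^X$ is unknown. Until Section~\ref{sec:single}, a point may be queried more than once.

Dasgupta and Freund \cite{DF23} studied this problem without assumptions on $\eta$. Their learner works with a collection $\B$ of overlapping regions, such as the balls of a metric. It directs queries at \emph{known unknowns}: points that lie both in a region that looks positive and in one that looks negative. They bound the number of queries after which a point in a suitably biased region is labeled correctly.

This leaves a basic question. What is the \emph{best} use that a learner can make of a given collection of regions? We determine the optimal number of queries, for any $X$ and $\B$, and give a single algorithm that attains it up to a constant factor.

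\subsection{Local rules}

We identify each region with the data points it contains. Call $B \in \B$ \emph{pure with sign $s$} if $s \cdot \eta(x) \geq \gamma$ for all $x \in B$, where $0 < \gamma \leq 1$ is given. The simplest goal of region-based learning is to give every pure region its sign. The analysis in \cite{DF23} uses a weaker condition, on the averages of $\eta$ over subregions. The following language covers both.

Let $\Theta \subset [-1,1]^X$ be a closed convex set known to contain $\eta$; unless we say otherwise, it is the whole cube. A \emph{rule} $a$ consists of a nonempty closed convex set $K_a \subset \Theta$, a \emph{scope} $B_a \subset X$, a sign $s_a \in \{-1,+1\}$, and a \emph{tolerance} $t_a \geq 0$. The rule \emph{holds} if $\eta \in K_a$. It then demands that at most $t_a$ points of its scope get the label $-s_a$. For pure regions there are two rules per region, with $K_a = \{\eta: s_a \eta \geq \gamma \mbox{ on } B_a\}$.

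The learner is given $N$ rules and outputs a \emph{labeling} $h: X \to \{-1,+1,\,!\}$, where ``!''\ means unknown. Write
$$ \err_a(h) = |\{x \in B_a: h(x) = -s_a\}|, \qquad \unk(h) = |\{x \in X: h(x) = \,!\}| .$$
Throughout, $0 < \delta \leq 1/100$, $u$ is a nonnegative integer, and $C$ denotes an absolute constant that may vary between uses.

\begin{defn}
A learner is \emph{$(u,\delta)$-valid} if for every $\eta \in \Theta$, with probability at least $1-\delta$, its output $h$ has $\unk(h) \leq u$ and has $\err_a(h) \leq t_a$ for all rules that hold. Let $m^*(u,\delta)$ be the smallest budget of any such learner, or $\infty$ if there is none.
\end{defn}

This benchmark is specific to the given data and rules, and places no limit on computation. With $u = 0$ it ranges over ordinary learners, which label every point.

\subsection{Three obstacles}

The first obstacle is \emph{size}. Competitive algorithms for a finite hypothesis class $H$ take time polynomial in $|H|$ and use $\log |H|$ times the optimal number of queries. If $\B$ contains $M$ disjoint regions, these alone generate $2^M$ labelings, so the overhead is at least $M$. We therefore keep one weight per rule and never enumerate labelings.

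The second is that \emph{rules have no likelihood}. Many of them may hold at once, or none, and each constrains $\eta$ only in part. We let each rule choose a representative from $K_a$, jointly with the others, so as to make the representatives disagree as little as possible. We then query where disagreement remains. The optimality of this choice protects the weight of every rule that holds, while the total weight falls whatever the answer.

The third is \emph{what to do when no query is informative}. We show that in this case either every learner with a comparable budget fails, or one labeling satisfies most of the weight. A nearly as good labeling can be found by a minimum cut. We record it as a vote and shift weight to the rules it violates. Queries and votes act on the same weights, and a single potential bounds the cost of the whole run. This is why no logarithmic factor is lost.

\subsection{Results}

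Section~\ref{sec:algorithm} describes the algorithm and Section~\ref{sec:repeat} analyzes it. With any budget, and with probability $1-\delta$, it makes at most $16t_a$ mistakes on every rule that holds. Our main result (Theorem~\ref{thm:main}) is that it leaves at most $20u$ points unknown, without being told $u$, as soon as its budget reaches
\begin{itemize}
\item $C \ln (N/\delta) \cdot m^*(u,1/100)$, for any rules at all; or
\item $C \cdot m^*(u,\delta)$, if $\delta \leq 1/N$ and the rules allow noisy labels (for pure regions, if $\gamma \leq 1/2$).
\end{itemize}
When $u$ and the tolerances are zero, it solves exactly the problem that defines $m^*$. The proof gives a formula for $m^*$ in terms of a \emph{conflict index} (Theorem~\ref{thm:index}). After a round of background sampling, the algorithm also competes with learners that need only work in a small neighborhood of the true $\eta$ (Theorem~\ref{thm:local}).

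Section~\ref{sec:single} forbids repeat queries, as in \cite{DF23}. We treat pure regions (Theorem~\ref{thm:single}) and the condition used in that paper (Theorem~\ref{thm:levels}). The benchmark there has a smaller failure probability or a smaller margin, respectively.

Our benchmark is a worst case over a convex set of functions $\eta$, so it does not capture nonconvex promises such as Tsybakov's margin condition. It counts mistakes rule by rule; we show that competing on their total is NP-hard (Theorem~\ref{thm:hard}). We have not optimized constants.

\subsection{Related work}

Minimax rates for nonparametric active learning are known for particular smoothness classes \cite{CN08,M12,LCK17}. The bounds of \cite{DF23} apply to arbitrary data and regions, and depend on the fine structure of $\eta$, but come with no comparison to an optimal learner.

For a finite class $H$, overhead $O(\log |H|)$ was obtained by \cite{H95,D04} without noise and by Price and Zhou \cite{PZ23} in the agnostic setting. The latter ask whether running time polynomial in $|H|$ can be avoided for structured classes. Our lower bound follows their strategy of answering a learner's queries by weighted consensus, and our index is a relative of the splitting index \cite{D05}. Active learning with several groups was studied through disagreement coefficients by \cite{RC23}.

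Without noise, tolerances or unknowns, labeling pure regions resembles the evaluation of a function given by both a DNF and a CNF. Greedy methods for that problem lose a factor logarithmic in the formula size \cite{KKM05,DHK14}. This special case of our logarithmic bound should be regarded as a variant of their results.

The closest general result is that of Chen and Rakhlin \cite{CR25}. They bound the complexity of interactive decision making when the environment obeys one of $N$ convex constraints, with a gap of $\log N$ and further logarithmic factors. They control the expected loss for that one constraint, and they optimize over distributions on decisions, which here would be all labelings. We satisfy all true rules simultaneously, close the gap to a constant, and replace the search over decisions by a minimum cut. Active hypothesis testing \cite{C59} has asymptotically optimal procedures for composite hypotheses \cite{DBV19} and approximation algorithms for simple ones \cite{GJL21}.

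Several ingredients are borrowed. Testing convex sets through least favorable distributions in Hellinger distance goes back to Le Cam and Birg\'e; see \cite{GJN15}. Querying where weighted experts disagree is the idea of query by committee \cite{FSST97}, and letting an expert follow the consensus outside its scope comes from \cite{FSSW97}. Our votes are a form of boosting \cite{FS97}, used as in collaborative learning \cite{BHPQ17}. Truncated costs were minimized by graph cuts in \cite{KLT09}.

\section{The active learning algorithm}
\label{sec:algorithm}

The algorithm keeps a weight $w_a$ for each rule, and $\pi$ denotes the normalized weights. In each iteration it either makes a query or casts a vote.

\subsection{Measuring disagreement}

Encode a label mean $b \in [-1,1]$ by the unit vector in the plane with coordinates $\sqrt{(1+yb)/2}$, for $y = \pm 1$. The squared Hellinger distance $H^2(b,b')$ is one minus the inner product of two such vectors. It is jointly convex in $(b,b')$.

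Choose a representative $f_a \in K_a$ for each rule, and write $f = (f_a)$. Put
$$ \xi_a(z,y) = \sqrt{\frac{1 + y f_a(z)}{2}}, \qquad \xib(z,y) = \sum_a \pi_a \, \xi_a(z,y) .$$
The \emph{disagreement} at $z \in X$ is
$$ D_f(z) = \sum_{a,b} \pi_a \pi_b \, H^2(f_a(z), f_b(z)) = 1 - \sum_y \xib(z,y)^2 .$$
It is continuous and convex in $f$, and is at most $1/2$ because $\sum_y \xib(z,y) \geq 1$. By the minimax theorem, with $q$ ranging over distributions on $X$,
\begin{equation}
V(\pi) := \min_f \max_z D_f(z) = \max_q \min_f \sum_z q(z) D_f(z) .
\label{eq:saddle}
\end{equation}
At a saddle point $(f,q)$, the disagreement equals $V(\pi)$ throughout the support of $q$. When a query at $z$ is answered by $y$, we multiply $w_a$ by
\begin{equation}
\beta_a = \sqrt{1 - D_f(z)} \ \frac{\xi_a(z,y)}{\xib(z,y)} .
\label{eq:update}
\end{equation}

\subsection{Labeling by minimum cut}

For a labeling $h$, define
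$$ \lambda_a(h) = \min \left(1, \frac{\err_a(h)}{16 t_a} \right), \qquad F_u(h) = \sum_a \pi_a \lambda_a(h) + \frac{\unk(h)}{16u} ,$$
where $0/0 = 0$ and $c/0 = \infty$ for $c > 0$.

\begin{lemma}
A minimizer of $F_u$ can be found by one minimum cut in a network with at most $2n+N+2$ nodes.
\label{lemma:cut}
\end{lemma}

To cast a \emph{vote}, we find the smallest $u$ with $\min_h F_u(h) \leq 1/4$ and record a minimizer. The all-unknown labeling shows that this $u$ is at most $n$.

\subsection{A weight-based active learning algorithm}

Figure~\ref{alg:main} gives the procedure. Its parameters are
$$ L = \ln \frac{N^2}{\delta}, \qquad J = \lceil 25 L \rceil, \qquad \theta = \frac{8L}{m} .$$

\begin{figure}[h!]
\framebox{
\begin{minipage}[t]{6.3in}
\begin{itemize}
\item Set $w_a = 1$ for every rule.
\item Repeat until $J$ votes have been cast:
\begin{itemize}
\item If $\sum_a w_a < \delta/N$, label every point $+1$ and halt.
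\item Let $\pi_a = w_a / \sum_b w_b$ and find a saddle point $(f,q)$ of (\ref{eq:saddle}).
\item If $V(\pi) \geq \theta$: query a point $z \sim q$ and multiply each $w_a$ by $\beta_a$.
\item Otherwise: cast a vote $h$ and multiply each $w_a$ by $1 + \lambda_a(h)/2$.
\end{itemize}
\item For each $x$, let $\yh(x)$ be a sign that $x$ received in at least $2J/5$ votes, or ``!''\ if there is none.
\end{itemize}
\end{minipage}}
\caption{The algorithm, for a budget $m \geq 1$.}
\label{alg:main}
\end{figure}

For general rules we treat the convex program (\ref{eq:saddle}) as a primitive that is solved exactly. For pure regions it has a closed-form solution (Lemma~\ref{lemma:pure}), and the whole algorithm takes a number of arithmetic operations polynomial in $n$, $N$, $m$ and $\ln(1/\delta)$.

\section{Analysis of algorithm: repeat-query setting}
\label{sec:repeat}

Proofs that are omitted here and in Section~\ref{sec:single} appear in the Appendix.

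\subsection{Accuracy of the weights}

A query always reduces the total weight, but is unlikely to do much harm to a rule that holds.

\begin{lemma}
Suppose $f$ minimizes $\sum_z q(z) D_f(z)$, and $D_f = V > 0$ on the support of $q$. Query a point $z \sim q$.
\begin{enumerate}
\item[(a)] For either answer, the $\beta_a$ are well defined and $\sum_a \pi_a \beta_a = \sqrt{1-V}$.
\item[(b)] If rule $a$ holds and $\pi_a > 0$, then $\beta_a > 0$ almost surely and $\E[1/\beta_a] \leq 1$.
\end{enumerate}
\label{lemma:query}
\end{lemma}

The quality of a vote depends on whether most of the weight can be satisfied at once.

\begin{defn}[Conflict index]
A distribution $\pi$ on rules is \emph{$u$-resolvable} if some labeling $h$ has $\unk(h) \leq u$ and $\pi\{a: \err_a(h) > t_a\} \leq 1/8$. The \emph{conflict index} is
$$ \kappa(u) = \inf \{ V(\pi): \mbox{$\pi$ is not $u$-resolvable} \} ,$$
with $\inf \emptyset = \infty$.
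\end{defn}

\begin{lemma}
The algorithm has the following properties.
\begin{enumerate}
\item[(a)] It halts once the values $D_f(z)$ at its queries sum to at least $8L$. In particular, it makes at most $m$ queries.
\item[(b)] With probability at least $1-\delta$, every rule that holds has $\err_a(\yh) \leq 16 t_a$.
\item[(c)] If $\pi$ is $u$-resolvable at every vote, then $\unk(\yh) \leq 20u$.
\end{enumerate}
\label{lemma:run}
\end{lemma}

\subsection{The conflict index and label complexity}

The next lemma says that when $\pi$ is not resolvable, every valid learner has to collect a substantial amount of disagreement.

\begin{lemma}
Fix $\pi$ and any representatives $f$, and let $g = \sum_a \pi_a f_a$. Run a $(u,\delta)$-valid learner with $\eta = g$, and let $I$ be the expected sum of $D_f(z)$ over its queries. Then $\pi$ is $u$-resolvable in each of these cases:
\begin{enumerate}
\item[(a)] $I \leq 1/500$.
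\item[(b)] All $f_a$ take values in $[-\rho,\rho]$, where $0 < \rho < 1$, and $I \leq (1-\rho) \ln(1/\delta)/7000$.
\end{enumerate}
\label{lemma:lower}
\end{lemma}

Call the rules \emph{$\rho$-noisy} if each $K_a$ is closed under clipping values to $[-\rho,\rho]$. This is true of pure regions with $\gamma \leq \rho$, and of any rules if $\Theta \subset [-\rho,\rho]^X$. In the first case the actual labels need not be noisy; it is enough that a valid learner must cope with noise.

\begin{thm}
If $m \geq 8L/\kappa(u)$, the algorithm always has $\unk(\yh) \leq 20u$. Conversely, $m^*(u,\delta) \geq 1/(500 \kappa(u))$, and for $\rho$-noisy rules,
$$ m^*(u,\delta) \geq \frac{(1-\rho) \ln (1/\delta)}{7000 \, \kappa(u)} .$$
\label{thm:index}
\end{thm}

\begin{proof}
If $m \geq 8L/\kappa(u)$, then $V(\pi) < \theta \leq \kappa(u)$ at every vote, and Lemma~\ref{lemma:run}(c) applies.

For the converse, take any $\pi$ that is not $u$-resolvable, and $f$ attaining $V(\pi)$. A valid learner with budget $m'$ has $I \leq m' V(\pi)$, so $m' V(\pi) > 1/500$ by Lemma~\ref{lemma:lower}(a). For noisy rules, first clip the $f_a$. This does not increase $D_f$, because $H^2(b,b') = 1 - \cos(\frac12 \arccos b - \frac12 \arccos b')$ and clipping does not increase the difference of angles. Then use Lemma~\ref{lemma:lower}(b). In both cases take the infimum over $\pi$.
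\end{proof}

Combining the two halves with Lemma~\ref{lemma:run} gives our main result.

\begin{thm}
For any data, any rules and any $\eta \in \Theta$, the algorithm makes at most $m$ queries, and with probability at least $1-\delta$ it has $\err_a(\yh) \leq 16 t_a$ for every rule that holds. It leaves at most $20u$ points unknown, for every $u$ such that
\begin{enumerate}
\item[(a)] $m \geq C L \cdot m^*(u, 1/100)$, or
\item[(b)] the rules are $\rho$-noisy and $\displaystyle m \geq \frac{C L}{(1-\rho) \ln (1/\delta)} \cdot m^*(u,\delta)$.
\end{enumerate}
For $\delta \leq 1/N$, the factor in (b) is at most $3C/(1-\rho)$.
\label{thm:main}
\end{thm}

\subsection{Background sampling and local optimality}

The worst $\eta$ may be much harder than the actual one. Background sampling lets the algorithm benefit from this.

Let $\B$ be any collection of nonempty subsets of $X$, and write $f(B)$ for the average of a function $f$ over $B$. Define
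$$ \epsilon_B = 3 \sqrt{\frac{n \ln (2|\B|/\delta)}{m|B|}}, \qquad \Theta_m(\eta) = \{f \in \Theta: |f(B) - \eta(B)| \leq 2 \epsilon_B \mbox{ for all $B \in \B$}\} .$$
Let $m^*_\eta$ be the benchmark obtained by intersecting $\Theta$ and every $K_a$ with $\Theta_m(\eta)$, dropping rules that become empty. It is the cost to a learner that is told the bias of every region in advance, up to sampling error.

\begin{thm}
There is an algorithm with budget $2m$ such that for every $\eta \in \Theta$, with probability at least $1-2\delta$, the bounds on mistakes and unknowns in Theorem~\ref{thm:main} hold with $m^*_\eta$ in place of $m^*$. For part (b) we assume $\Theta \subset [-\rho,\rho]^X$.
\label{thm:local}
\end{thm}

The algorithm makes $m$ uniform queries, forms a convex confidence set, and runs Figure~\ref{alg:main} within that set.

\subsection{Example: Pure regions}

For pure regions, with any tolerances, define
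$$ W^s(z) = \pi\{a: s_a = s, \ z \in B_a\}, \qquad v(z) = \min(W^+(z), W^-(z)) .$$
Thus $v(z)$ measures the extent to which $z$ is a known unknown.

\begin{lemma}
There are explicit representatives $f_a \in [-\gamma,\gamma]^X$ that minimize $D_f(z)$ at every $z$ simultaneously. They satisfy $\gamma^2 v(z)/4 \leq D_f(z) \leq 4 \gamma^2 v(z)$.
\label{lemma:pure}
\end{lemma}

The algorithm therefore just queries a point of largest disagreement. Theorem~\ref{thm:index} now separates the effect of noise from that of geometry.

\begin{cor}
Take zero tolerances, $\gamma \leq 1/2$ and $\delta \leq 1/(2|\B|)$. Let $\kappa_\B$ be the infimum of $\max_z v(z)$ over all $\pi$ that are not $0$-resolvable. Up to absolute constants, the minimax number of queries needed to label all pure regions is
$$ \frac{\ln (1/\delta)}{\gamma^2 \, \kappa_\B} ,$$
and the algorithm attains it.
\label{cor:pure}
\end{cor}

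To bound the index, it is enough to exhibit noise-free certificates. The following is an analog of the extended teaching dimension bound of \cite{H95}, in which the number of regions replaces the number of labelings.

\begin{cor}
Suppose that for every $g: X \to \{-1,+1\}$ there are a set $Z$ of at most $\tau$ points and a labeling $h$ with $\unk(h) \leq u$, such that $\err_a(h) \leq t_a$ whenever $g = s_a$ on $B_a \cap Z$. Then any budget $m \geq 256 \tau L/\gamma^2$ gives $\unk(\yh) \leq 20u$.
\label{cor:cert}
\end{cor}

\begin{proof}
Given $\pi$, let $g(z)$ be a sign maximizing $W^s(z)$. The rules that $g$ contradicts at $z$ have weight $v(z)$. If $\pi$ is not $u$-resolvable, then $\sum_{z \in Z} v(z) > 1/8$. Hence $\kappa(u) \geq \gamma^2/(32\tau)$.
\end{proof}

\subsection{Example: Data on a tree}

Let $X$ be the vertices of a tree, and let $\B$ be any collection of connected sets with at least $pn$ points each. Intervals on a line and balls in a tree metric are special cases. Take $u$ and the tolerances to be zero. We claim that $\tau \leq 3/p$.

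Root the tree and start with $Z_0 = \emptyset$. Among regions that miss $Z_0$, repeatedly pick one whose top vertex is deepest, and add that vertex to $Z_0$. Any other such region that meets the picked one contains this vertex. So the picked regions are disjoint, and $|Z_0| \leq 1/p$.

Now fix $g$. While some component contains two points of $Z_0$ with different labels, delete an edge with differently labeled ends on the path between them. There are fewer than $|Z_0|$ deletions. Let $Z$ consist of $Z_0$ and the ends of the deleted edges, and let $h$ give each component the label of its points in $Z_0$. A rule that agrees with $g$ on $B_a \cap Z$ has its scope within one component, and has that component's sign. This proves the claim.

Thus $O(\ln(|\B|/\delta)/(p\gamma^2))$ queries label every pure region exactly, whatever $\eta$ does elsewhere. In the range of Corollary~\ref{cor:pure} this is tight if $\delta \geq |\B|^{-O(1)}$ or smaller and $\B$ has $M = \Omega(1/p)$ disjoint members, since the uniform distribution on their rules gives $\kappa_\B \leq 1/(2M)$.

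\subsection{Why mistakes are counted rule by rule}

Consider instances in which each $K_a$ is a box whose members satisfy $s_a \eta > 0$ on $B_a$. The \emph{total error} of a labeling is the number of points that lie in the scope of a rule that holds and do not receive its sign. Let $\mathrm{opt}$ be the smallest worst-case total error of a fixed labeling, which is achievable with no queries.

\begin{thm}
Unless $\mathrm{NP} \subset \mathrm{BPP}$, there is no constant $C$ and polynomial-time learner that, given any such instance and any $\delta$, has total error at most $C \cdot \mathrm{opt}$ with probability $1-\delta$ for every $\eta$.
\label{thm:hard}
\end{thm}

\section{Analysis of algorithm: single-query setting}
\label{sec:single}

We now allow each point to be queried at most once. The new danger is that the algorithm will use up exactly those points that later turn out to be informative.

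\subsection{Pure regions}

Take the representatives of Lemma~\ref{lemma:pure}, and call $z$ \emph{contested} if $D_f(z) \geq \theta$. At the outset, arrange $X$ in a uniformly random order, as \cite{DF23} also do. Replace the choice between querying and voting in Figure~\ref{alg:main} by the following.
\begin{itemize}
\item If the contested points not yet scanned have total disagreement at least $60L$, scan the next point in the order. If it is contested, query it and apply (\ref{eq:update}); if not, discard it.
\item Otherwise cast a vote and update the weights as before.
\end{itemize}

With high probability, all votes are cast before the scan reaches the set $R$ of the last $\lceil n/2 \rceil$ points. The weights depend on the order, so we need $R$ to be representative for \emph{all} weights at once.

\begin{lemma}
With probability at least $1-\delta$, for all $\pi$ and all integers $j \geq 1$,
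$$ |\{z \in X: v(z) \geq 2^{-j}\}| \ \leq \ 4 \, |\{z \in R: v(z) \geq 2^{-j-2}\}| + C \, 2^j L \ln n .$$
\label{lemma:half}
\end{lemma}

\begin{thm}
Consider pure regions with $\gamma \leq 1/2$, and let $\Lambda = 1 + \gamma^2 \ln^2 n$. The modified algorithm makes at most $m$ queries, all at distinct points. With probability at least $1-3\delta$:
\begin{itemize}
\item $\err_a(\yh) \leq 16 t_a$ for every rule that holds, and
\item $\unk(\yh) \leq 20u$ for every $u$ such that some single-query learner with budget $\Lambda m$ is $(u, e^{-C \Lambda L})$-valid.
\end{itemize}
\label{thm:single}
\end{thm}

For $\gamma \leq 1/\ln n$ and $\delta \leq 1/N$, the algorithm thus competes with all learners that have the same budget and failure probability $\delta^{C}$. For larger $\gamma$, the benchmark's budget and its confidence exponent are both scaled by $\Lambda$. We do not know whether this scaling is necessary.

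\subsection{Example: Critical levels}

Finally we return to the condition of \cite{DF23}. There, a point $x$ with Bayes-optimal label $s$ has \emph{critical level} $L_1(x) \leq \ell$ only if it lies in some $B \in \B$ with $|B| \geq n/2^{\ell+1}$ such that $s \cdot \eta(B') \geq \gamma$ for all $B' \in \B$ with $x \in B' \subset B$.

Without repeat queries, only large regions can be tested. Put $k = \lceil (32/\gamma^2) \ln (2|\B|/\delta) \rceil$ and fix $0 \leq \ell \leq \lg (n/2k)$. Let $\Rl(\ell,\gamma')$ have a rule for each sign $s$, each $B \in \B$ with $|B| \geq n/2^{\ell+1}$, and each $x \in B$. The rule has scope $\{x\}$ and tolerance zero, and holds if
$$ s \cdot \eta(B') \geq \gamma' \quad \mbox{for all $B' \in \B$ with $x \in B' \subset B$ and $|B'| \geq k$} .$$
These are linear constraints, and $N \leq 2n|\B|$.

\begin{thm}
Let $\delta \leq 1/(2n|\B|)$. Run Figure~\ref{alg:main} on $\Rl(\ell, 3\gamma/4)$, answering any repeat query with the label already obtained. With probability at least $1-2\delta$, every $x$ with $L_1(x) \leq \ell$ gets its Bayes-optimal label or ``!''. Moreover, $\unk(\yh) \leq 20u$ whenever $m \geq C \cdot m^*(u,\delta)$, where $m^*$ is the benchmark for $\Rl(\ell,\gamma/2)$ with repeat queries allowed.
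\label{thm:levels}
\end{thm}

The level need not be known. Make one run per level, at most $\lg n$ in all, and label each point by the highest-level run that gives it a sign. With probability at least $1 - 2\delta \lg n$, no run at level $\geq L_1(x)$ mislabels $x$. Then, for every $\ell$ simultaneously, all points with $L_1(x) \leq \ell$ are labeled correctly, except possibly those left unknown by run $\ell$.

\begin{thebibliography}{99}

\bibitem{BHPQ17} A.~Blum, N.~Haghtalab, A.~Procaccia, and M.~Qiao. Collaborative PAC learning. In \emph{NIPS}, 2017.

\bibitem{CN08} R.~Castro and R.~Nowak. Minimax bounds for active learning. \emph{IEEE Transactions on Information Theory}, 54, 2008.

\bibitem{CR25} F.~Chen and A.~Rakhlin. Decision making in changing environments: robustness, query-based learning, and differential privacy. arXiv:2501.14928, 2025.

\bibitem{C59} H.~Chernoff. Sequential design of experiments. \emph{Annals of Mathematical Statistics}, 30, 1959.

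\bibitem{D04} S.~Dasgupta. Analysis of a greedy active learning strategy. In \emph{NIPS}, 2004.

\bibitem{D05} S.~Dasgupta. Coarse sample complexity bounds for active learning. In \emph{NIPS}, 2005.

\bibitem{DF23} S.~Dasgupta and Y.~Freund. Active learning using region-based sampling. arXiv:2303.02721, 2023.

\bibitem{DBV19} A.~Deshmukh, S.~Bhashyam, and V.~Veeravalli. Sequential controlled sensing for composite multihypothesis testing. arXiv:1910.12697, 2019.

\bibitem{DHK14} A.~Deshpande, L.~Hellerstein, and D.~Kletenik. Approximation algorithms for stochastic Boolean function evaluation and stochastic submodular set cover. In \emph{SODA}, 2014.

\bibitem{FS97} Y.~Freund and R.~Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. \emph{Journal of Computer and System Sciences}, 55, 1997.

\bibitem{FSSW97} Y.~Freund, R.~Schapire, Y.~Singer, and M.~Warmuth. Using and combining predictors that specialize. In \emph{STOC}, 1997.

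\bibitem{FSST97} Y.~Freund, H.~S.~Seung, E.~Shamir, and N.~Tishby. Selective sampling using the query by committee algorithm. \emph{Machine Learning}, 28, 1997.

\bibitem{GJL21} K.~Gan, S.~Jia, and A.~Li. Greedy approximation algorithms for active sequential hypothesis testing. arXiv:2103.04250, 2021.

\bibitem{GJN15} A.~Goldenshluger, A.~Juditsky, and A.~Nemirovski. Hypothesis testing by convex optimization. \emph{Electronic Journal of Statistics}, 9, 2015.

\bibitem{H95} T.~Heged\H{u}s. Generalized teaching dimensions and the query complexity of learning. In \emph{COLT}, 1995.

\bibitem{KKM05} H.~Kaplan, E.~Kushilevitz, and Y.~Mansour. Learning with attribute costs. In \emph{STOC}, 2005.

\bibitem{KLT09} P.~Kohli, L.~Ladick\'y, and P.~Torr. Robust higher order potentials for enforcing label consistency. \emph{International Journal of Computer Vision}, 82, 2009.

\bibitem{LCK17} A.~Locatelli, A.~Carpentier, and S.~Kpotufe. Adaptivity to noise parameters in nonparametric active learning. In \emph{COLT}, 2017.

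\bibitem{M12} S.~Minsker. Plug-in approach to active learning. \emph{Journal of Machine Learning Research}, 13, 2012.

\bibitem{PZ23} E.~Price and Y.~Zhou. A competitive algorithm for agnostic active learning. In \emph{NeurIPS}, 2023.

\bibitem{RC23} N.~Rittler and K.~Chaudhuri. Agnostic multi-group active learning. arXiv:2306.01922, 2023.

\bibitem{Z07} D.~Zuckerman. Linear degree extractors and the inapproximability of max clique and chromatic number. \emph{Theory of Computing}, 3, 2007.

\end{thebibliography}

\appendix

\section{Technicalities: repeat-query setting}

\subsection{The cut network: Proof of Lemma~\ref{lemma:cut}}

Take a source, a sink, a node for each rule of positive weight, and nodes $x',x''$ for each $x \in X$. The arcs are:
\begin{itemize}
\item source $\to a$ for positive rules, and $a \to$ sink for negative rules, of capacity $\pi_a$;
\item for $x \in B_a$, an arc $a \to x'$ if $a$ is positive and $x'' \to a$ if $a$ is negative, of capacity $\pi_a/(16t_a)$;
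\item $x' \to x''$, of capacity $1/(16u)$.
\end{itemize}

Given $h$, remove $x' \to x''$ for each unknown $x$. For each rule, remove either its terminal arc or the arcs joining it to its mislabeled points, whichever is cheaper. This costs $F_u(h)$. A source--sink path passes through a positive rule, a point, and a negative rule. The point is unknown or is a mistake for one of the two rules, so the path is cut.

Conversely, take a cut with source side $S$. Let $h(x) = -1$ if $x' \notin S$, let $h(x) = +1$ if $x',x'' \in S$, and let $h(x) = \,!$ otherwise. The cut contains $x' \to x''$ for every unknown $x$. For each rule, it contains the terminal arc or all arcs joining the rule to its mistakes. Its capacity is therefore at least $F_u(h)$.

\subsection{The effect of a query: Proof of Lemma~\ref{lemma:query}}

If $\xib(z,y) = 0$, then all rules of positive weight have $f_a(z) = -y$, and so $D_f(z) = 0$. Thus $\xib(z,y) > 0$ on the support of $q$. Part (a) now follows from (\ref{eq:update}).

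For (b), write $p_a = \xi_a^2$ and $p(z,y) = (1+y\eta(z))/2$. All sums below are over pairs $(z,y)$ with $q(z) > 0$. Replace $f_a$ by $(1-\epsilon) f_a + \epsilon \eta$, which lies in $K_a$. By optimality of $f$, the function
$$ G(\epsilon) = \sum q \cdot \Big( \xib + \pi_a \big( \sqrt{p_a + \epsilon (p - p_a)} - \sqrt{p_a} \big) \Big)^2 $$
on $[0,1]$ is maximized at $0$. A term with $p_a > 0$ has derivative $q \pi_a \xib (p-p_a)/\xi_a$ there. A term with $p_a = p = 0$ is constant. A term with $p_a = 0 < p$ would have right derivative $+\infty$, so there is no such term. This shows that $\beta_a > 0$ almost surely. The inequality $G'(0) \leq 0$ then gives
$$ \E \left[ \frac{\xib(z,y)}{\xi_a(z,y)} \right] = \sum_{p_a > 0} q \, p \, \frac{\xib}{\xi_a} \ \leq \ \sum q \, \xib \, \xi_a \ \leq \ \sqrt{1-V} ,$$
where the last step is Cauchy--Schwarz in $y$. Divide by $\sqrt{1-V}$.

\subsection{A complete run: Proof of Lemma~\ref{lemma:run}}

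A vote has $\sum_a \pi_a \lambda_a(h) \leq 1/4$, so it multiplies the total weight by at most $9/8$. A query multiplies it by $\sqrt{1-D_f(z)} \leq e^{-D_f(z)/2}$.

For (a), note that $J \ln (9/8) < 3L$, since $J \leq 25L+1$ and $L \geq \ln 100$. Once the disagreements sum to $8L$, the total weight is below $N e^{3L-4L} = \delta/N$ and the algorithm halts. Each query contributes at least $\theta = 8L/m$.

For (b), let rule $a$ hold. By Lemma~\ref{lemma:query}(b), the running product of $1/\beta_a$ over the queries is a nonnegative supermartingale. By Ville's inequality, it stays below $N/\delta$ with probability at least $1-\delta/N$. Assume this for all rules that hold. If there is any such rule $a$, its weight stays above $\delta/N$, so the algorithm casts all $J$ votes $h_1,\ldots,h_J$. Using $1 + \lambda/2 \geq (3/2)^\lambda$ on $[0,1]$,
$$ \frac{\delta}{N} \, (3/2)^{\sum_j \lambda_a(h_j)} \ \leq \ w_a \ \leq \ N (9/8)^J .$$
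Therefore
$$ \frac{1}{J} \sum_j \lambda_a(h_j) \ \leq \ \frac{1/25 + \ln (9/8)}{\ln (3/2)} \ < \ \frac25 .$$
Suppose that $M = \err_a(\yh)$ exceeds $16t_a$. Vote $h_j$ gives the label $-s_a$ to at most $\min(M, \err_a(h_j)) \leq M \lambda_a(h_j)$ of these $M$ points. Over all votes this totals less than $2JM/5$. But each of the points got that label at least $2J/5$ times, a contradiction.

For (c), a labeling that witnesses $u$-resolvability has $F_u \leq 1/8 + 1/16 + 1/16 = 1/4$. Each vote thus has $F_{u'} \leq 1/4$ for some $u' \leq u$, and so has at most $4u$ unknowns. A point with $\yh(x) = \,!$ is unknown in more than $J/5$ votes, so there are at most $20u$ such points. If the algorithm halts early there are none.

\subsection{The cost to any learner: Proof of Lemma~\ref{lemma:lower}}

By convexity, $g \in \Theta$. Let $P$ and $P_a$ be the laws of the learner's run under $g$ and $f_a$; expectations are under $P$. Let $E_a$ be the event that its output has $\err_a > t_a$, so that $P_a(E_a) \leq \delta$. We will show that
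\begin{equation}
\sum_a \pi_a P(E_a) \leq 0.114 .
\label{eq:violated}
\end{equation}
This suffices. Under $P$, the output has at most $u$ unknowns with probability at least $0.99$. Conditioned on that event, the expected weight of violated rules is at most $0.114/0.99 < 1/8$, so some output witnesses resolvability.

Let $(z_i,y_i)$ be the queries and answers. Put $d_{a,i} = H^2(g(z_i), f_a(z_i))$ and $I_a = \E \sum_i d_{a,i}$. Convexity of $H^2$ gives $\sum_a \pi_a H^2(g(z),f_a(z)) \leq D_f(z)$, and hence $\sum_a \pi_a I_a \leq I$.

\medskip
{\it Case (a).} Fix $a$ and let
$$ r_i = \sqrt{\frac{1 + y_i f_a(z_i)}{1 + y_i g(z_i)}} - 1 .$$
Given the past and $z_i$, this has mean $-d_{a,i}$ and second moment at most $2d_{a,i}$. So $\sum_i (r_i + d_{a,i})$ is a martingale sum with second moment at most $2I_a$. By the inequalities of Markov and Chebyshev, except with probability $8I_a + 8I_a + 4I_a$,
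$$ \sum_i r_i^2 \leq \frac14, \qquad \sum_i (r_i + d_{a,i}) \geq -\frac12, \qquad \sum_i d_{a,i} \leq \frac14 .$$
On this event every $r_i \geq -1/2$, so $\sum_i \ln(1+r_i) \geq \sum_i (r_i - r_i^2) \geq -1$. The likelihood ratio of $P_a$ to $P$, which is $\prod_i (1+r_i)^2$, is then at least $e^{-2}$. Hence $P(E_a) \leq e^2 \delta + 20 I_a$. Averaging over $a$ gives at most $e^2/100 + 20/500 < 0.114$.

\medskip
{\it Case (b).} If $\delta \geq 2^{-20}$, the hypothesis implies that of case (a). So assume $\delta < 2^{-20}$. Let $p$ and $p_a$ be the label distributions at a point under $g$ and $f_a$. Since $p_a(y) \geq (1-\rho)/2$,
$$ \mathrm{KL}(p \| p_a) \ \leq \ \sum_y \frac{(p(y)-p_a(y))^2}{p_a(y)} \ \leq \ \frac{8}{1-\rho} \sum_y \Big(\sqrt{p(y)} - \sqrt{p_a(y)}\Big)^2 .$$
The last sum is twice the squared Hellinger distance. By the chain rule, $\mathrm{KL}(P \| P_a) \leq 16 I_a/(1-\rho)$. Data processing for the event $E_a$ gives
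$$ P(E_a) \ln (1/\delta) \leq \mathrm{KL}(P \| P_a) + \ln 2 .$$
Thus $\sum_a \pi_a P(E_a) \leq 16/7000 + 1/20$, which proves (\ref{eq:violated}).

\subsection{Local optimality: Proof of Theorem~\ref{thm:local}}

Query $m$ independent uniform points $z_i$, with answers $y_i$. Write $p_B = |B|/n$ and $L' = \ln (2|\B|/\delta)$. For each $B$ with $mp_B \geq L'$, let
$$ \widehat{\eta}(B) = \frac{1}{mp_B} \sum_i y_i {\bf 1}(z_i \in B) .$$
Each summand has mean $p_B \eta(B)$ and variance at most $p_B$. By Bernstein's inequality and a union bound, with probability at least $1-\delta$ all these regions satisfy
$$ |\widehat{\eta}(B) - \eta(B)| \leq \sqrt{\frac{2L'}{mp_B}} + \frac{4L'}{3mp_B} \leq \epsilon_B .$$

Let $\widehat{\Theta}$ be the closed convex set of $f \in \Theta$ with $|f(B) - \widehat{\eta}(B)| \leq \epsilon_B$ for these regions. The other regions have $\epsilon_B > 3$ and so do not constrain $\Theta_m(\eta)$. On the event above, therefore, $\eta \in \widehat{\Theta} \subset \Theta_m(\eta)$.

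Run Figure~\ref{alg:main} with the nonempty sets $K_a \cap \widehat{\Theta}$, or label every point $+1$ if there are none. Every rule that held still holds. A learner valid on $\Theta_m(\eta)$ is valid on $\widehat{\Theta}$, so the new benchmark is at most $m^*_\eta$. Apply Theorem~\ref{thm:main} conditionally on the first $m$ queries.

\subsection{Disagreement for pure regions: Proof of Lemma~\ref{lemma:pure}}

Each $K_a$ is a product of intervals, so we can treat each point $z$ separately. We drop $z$ from the notation. Let $\xi^+,\xi^-$ be the unit vectors encoding $\gamma,-\gamma$, and put
$$ W = W^+ + W^-, \qquad \sigma = W^+ \xi^+ + W^- \xi^-, \qquad \omega = 1 - \sqrt{1-\gamma^2} \in [\gamma^2/2, \gamma^2] .$$
Then $\langle \xi^+,\xi^- \rangle = 1-\omega$ and $\|\sigma\|^2 = W^2 - 2\omega W^+W^-$.

For any representatives, two rules of opposite sign whose scopes contain $z$ have $\langle \xi_a,\xi_b \rangle \leq 1-\omega$. The rules containing $z$ therefore contribute a vector of norm at most $\|\sigma\|$ to $\xib$, and $\|\xib\| \leq \|\sigma\| + 1 - W$. Equality is attained by taking $f_a(z) = s_a\gamma$ for these rules and $\xi_a = \sigma/\|\sigma\|$ for the rest. (If $W = 0$, give the rest the value $0$; then $D_f(z) = v = 0$.) All these values lie in $[-\gamma,\gamma]$.

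For $W > 0$ this choice gives
$$ 1 - \|\xib\| = W - \|\sigma\| = \frac{2\omega W^+W^-}{W + \|\sigma\|} \in \left[ \frac{\omega v}{2}, \ 2\omega v \right] ,$$
since $v/2 \leq W^+W^-/W \leq v$. Multiplying by $1 + \|\xib\| \in [1,2]$ yields $D_f(z)$ and the stated bounds.

\subsection{Total error: Proof of Theorem~\ref{thm:hard}}

For every $\epsilon > 0$, it is NP-hard to distinguish $r$-vertex graphs whose independence number $\alpha$ is at most $r^\epsilon$ from those in which it is at least $r^{1-\epsilon}$ \cite{Z07}. Padding with vertices adjacent to all others, we may assume that there are $k^2$ vertices and that either $\alpha \leq k^{1/4}$ or $\alpha \geq k^{3/2}$.

Split the vertices into $k$ blocks of size $k$. The data consist of the vertices, one point for each edge, and one point for each pair of blocks. Put $\gamma = 2^{-k}$.
\begin{itemize}
\item Each vertex $x$ has a positive rule with scope $\{x\}$. It requires $\eta(x) \geq \gamma$. At each incident edge $\{x,x'\}$ it requires $\eta \geq \gamma$ if $x < x'$, and $\eta \leq -\gamma$ otherwise.
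\item Each block $i$ has a negative rule whose scope is the block. It requires $\eta \leq -\gamma$ on the block. At each pair $\{i,i'\}$ it requires $\eta \geq \gamma$ if $i < i'$, and $\eta \leq -\gamma$ otherwise.
\end{itemize}
The positive rules that hold form an independent set, and at most one negative rule holds. The two constant labelings thus give $\mathrm{opt} \leq \min(\alpha,k)$. Also, the rules of any one independent set, or of any one block, hold for some $\eta \in [-\gamma,\gamma]^X$.

Run the supposed learner with $\delta = 1/(100k)$, answering its queries by fair coins. It makes polynomially many queries, so for large $k$ its output is within total variation distance $\delta$ of its output under any $\eta \in [-\gamma,\gamma]^X$.

If $\alpha \leq k^{1/4}$, a union bound over blocks shows that with probability at least $0.98$, at most $Ck^{5/4}$ vertices are labeled $+1$. If $\alpha \geq k^{3/2}$, then with probability at least $0.98$, at least $k^{3/2} - Ck$ are. Counting these vertices distinguishes the two cases.

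\section{Technicalities: single-query setting}

\subsection{A random half is representative: Proof of Lemma~\ref{lemma:half}}

We use Maurey's device of replacing a distribution by a short sample from it. Fix $j$, and let $r = 2^{-j}$ and $M = \lceil (13/r) \ln (2n) \rceil$. Given $\pi$, draw $M$ rules from it independently, and let $\widehat{W}^s(z)$ be the empirical version of $W^s(z)$. By multiplicative Chernoff bounds,
\begin{align*}
W^s(z) \geq r &\implies \pr(\widehat{W}^s(z) < r/2) \leq e^{-Mr/8}, \\
W^s(z) < r/4 &\implies \pr(\widehat{W}^s(z) \geq r/2) \leq e^{-Mr/12} .
\end{align*}
As $2n e^{-Mr/12} < 1$, some sample avoids all these events. For that sample, the set $A = \{z: \min_s \widehat{W}^s(z) \geq r/2\}$ satisfies
$$ \{v \geq r\} \subset A \subset \{v \geq r/4\} .$$
It belongs to a family of at most $N^M$ sets that depends on neither $\pi$ nor $R$.

For a fixed set $A$, the Chernoff bound for sampling without replacement gives $\pr(|A \cap R| < |A|/4) \leq e^{-|A|/16}$. Take a union bound over members of the family of size at least $16(M \ln N + \ln (2^j/\delta))$. With probability at least $1 - \delta 2^{-j}$, every member satisfies
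$$ |A| \ \leq \ 4|A \cap R| + 16 \big(M \ln N + \ln (2^j/\delta)\big) \ \leq \ 4|A \cap R| + C \, 2^j L \ln n .$$
Sum the failure probabilities over $j$.

\subsection{Pure regions: Proof of Theorem~\ref{thm:single}}

Every query is at a new point and has $D_f(z) \geq \theta$. Since $f$ minimizes $D_f(z)$ at each point, Lemma~\ref{lemma:query} applies with $q$ concentrated on $z$. The proof of Lemma~\ref{lemma:run} is therefore unchanged. It remains to show that, with probability at least $1-2\delta$, the distribution $\pi$ is $u$-resolvable at every vote.

\medskip
{\it Step 1: the scan stays in the first half.} Let $G_i$ be the disagreement at the $i$th scanned point if that point is contested, and zero otherwise. Given the past, this point is uniform among those not yet scanned. Whenever scan $i$ takes place, $G_i$ thus has conditional mean at least $60L/n$. Since $e^{-t} \leq 1 - t/2$ on $[0,1]$, the process
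$$ \exp \big( 30Li/n - G_1 - \cdots - G_i \big) ,$$
stopped at the last scan, is a supermartingale. As $\lfloor n/2 \rfloor \geq n/3$, the probability of making $\lfloor n/2 \rfloor$ scans whose $G_i$ sum to less than $8L$ is at most $e^{8L - 10L} \leq \delta$.

Outside this event, Lemma~\ref{lemma:run}(a) shows that $R$ is unscanned at every vote. So at every vote,
\begin{equation}
\sum_{z \in R} D_f(z) \, {\bf 1}(D_f(z) \geq \theta) < 60L .
\label{eq:cold}
\end{equation}

\medskip
{\it Step 2: no learner can collect much disagreement.} Assume also the event of Lemma~\ref{lemma:half}, and fix the $\pi$ of one vote. Let $r_0 = \max(16\theta/\gamma^2, 1/n)$. Sums over $j$ below range over $j \geq 1$ with $2^{-j} \geq r_0$; there are at most $\lg n$ such values. As $v \leq 1/2$,
$$ v(z) \leq 2r_0 + 2 \sum_j 2^{-j} \, {\bf 1}(v(z) \geq 2^{-j}) .$$
By Lemma~\ref{lemma:pure}, a point with $v(z) \geq r_0/4$ is contested. Hence, by Lemma~\ref{lemma:half} and (\ref{eq:cold}),
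\begin{align*}
\sum_j 2^{-j} \, |\{v \geq 2^{-j}\}|
&\leq 32 \sum_{z \in R} v(z) \, {\bf 1}(v(z) \geq r_0/4) + C L \ln^2 n \\
&\leq C \left( \frac{L}{\gamma^2} + L \ln^2 n \right) .
\end{align*}
Now let $Q$ be any set of at most $\Lambda m$ distinct points. Then $r_0 |Q| \leq 128 \Lambda L/\gamma^2 + 1$. Combining these bounds with $D_f \leq 4\gamma^2 v$ gives
$$ \sum_{z \in Q} D_f(z) \leq C_0 \Lambda L $$
for an absolute constant $C_0 \geq 1$.

Any single-query learner with budget $\Lambda m$ thus has $I \leq C_0 \Lambda L$. If it is $(u,\delta')$-valid with $\ln (1/\delta') \geq 14000 \, C_0 \Lambda L$, then Lemma~\ref{lemma:lower}(b) with $\rho = 1/2$ shows that $\pi$ is $u$-resolvable.

\subsection{Critical levels: Proof of Theorem~\ref{thm:levels}}

Draw the labels $Y \in \{-1,+1\}^X$ of all points in advance. By Hoeffding's inequality and the choice of $k$, with probability at least $1-\delta$ every $B \in \B$ with $|B| \geq k$ has $|Y(B) - \eta(B)| \leq \gamma/4$. On this event, for every $x$ with $L_1(x) \leq \ell$, some rule of $\Rl(\ell,3\gamma/4)$ with scope $\{x\}$ and the Bayes-optimal sign holds for the function $Y$.

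Given $Y$, reusing stored labels is the same as making repeat queries with label means $Y$. The first claim therefore follows from Lemma~\ref{lemma:run}(b), with zero tolerances.

For the second, consider any vote. Its representatives have $\max_z D_f(z) < \theta$. The functions $\frac23 f_a$ take values in $[-2/3,2/3]$ and satisfy the corresponding rules of $\Rl(\ell,\gamma/2)$, which have the same scopes and signs. Scaling by $2/3$ amounts to flipping each label with probability $1/6$, and this cannot increase Hellinger distances.

Apply Lemma~\ref{lemma:lower}(b) to the scaled representatives and an optimal learner for $\Rl(\ell,\gamma/2)$. Since $L \leq 3 \ln (1/\delta)$ and $m \geq C \cdot m^*(u,\delta)$,
$$ I \ \leq \ \theta \, m^*(u,\delta) \ \leq \ \frac{24 \ln (1/\delta)}{C} .$$
For $C$ large enough this is at most $\ln(1/\delta)/21000$, so $\pi$ is $u$-resolvable. Lemma~\ref{lemma:run}(c) completes the proof.

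\end{document}
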